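# Secret Resharing with Constant Work per Party and Near-Optimal Threshold, Based on Quantum LDPC Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

To use correlated noise without trusting the server, each committee of clients in Federated Learning (FL) must hand a secret state to the next committee. We determine how many corruptions this handover can withstand when every client does only a constant amount of work. The best previous protocol with constant communication per party is both private and robust against only $O(\sqrt n)$ of the $n$ parties. We give a perfectly secure protocol that tolerates $(1/3-\mu)n$ adaptive Byzantine corruptions in every committee, for any constant $\mu>0$, and carries $n$ secrets for an unbounded time. Each party speaks once and sends $O(1)$ bits to $O(1)$ others. There is no broadcast and no setup. More generally, we tolerate $t_a$ Byzantine, $t_p$ passive and $t_d$ dropout parties whenever $3t_a+t_p+t_d\le(1-\mu)n$, while no perfectly secure protocol of any cost exists for $3t_a+t_p+t_d\ge n$. We also give an asynchronous constant-overhead protocol that needs no agreement on who dropped out.

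## 1 Introduction

Clients in FL are online briefly, in groups called *committees*. The most accurate differentially private (DP) training methods correlate their noise across iterations. If the server is untrusted, some secret state must therefore outlive every client that holds a part of it.

Bienstock, Kumar and Polychroniadou [7] meet this need in their Distributed Matrix Mechanism (DMM) by *resharing* the state from each committee of $n$ clients to the next. Their protocol, LRP, communicates $O(1)$ field elements per secret. It has three limitations. Every client writes to all $n$ clients of the next committee, so the overhead is constant only for $\Omega(n^2)$ secrets. It is not *robust*: a malicious client can alter the state. Finally, all receivers must use the same list of dropouts, which the server supplies.

It is natural to ask whether a client could instead pass a few bits to a few others, with no common view of any kind, while the state stays both hidden and intact. The closest result is due to Falk, Noble and Rabin [16]. With constant communication per party, they obtain privacy against $O(n^a)$ corruptions and robustness against $O(n^{1-a})$, for any $0\le a\le1$. Both properties hold together only up to $O(\sqrt n)$. Their work leaves open whether a constant fraction is possible.

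**Our Contributions.** We show that constant work per party costs essentially nothing in resilience.

**1)** Our main result (Theorem 4.1) is a perfectly private and robust resharing protocol for $n$ secrets in which every party evaluates a circuit of constant size. It tolerates $3t_a+t_p+t_d\le(1-\mu)n$. Up to $\mu$, this is the best possible even with unlimited communication (Proposition 4.2). For proactive secret sharing, it raises the threshold of [16] from $O(\sqrt n)$ to $(1/3-\mu)n$.

**2)** We give a one-round resharing protocol with constant overhead in which each client acts on the first $n-t$ messages it receives, for some $t=\Omega(n)$ (Theorem 3.3). Different clients may hear from different senders. Privacy holds whichever messages the server chooses to deliver.

**3)** We obtain a version of DMM in which the clients who carry the state can neither learn it nor change it (Theorem 5.1).

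| Protocol | Channels per party | Communication per secret | Corruptions | Robust | Relies on |
|---|---|---|---|---|---|
| LRP [7] | $n$ | $O(1)$ | $(1/2-\mu)n$ | no | common dropout list |
| Baron et al. [4] | $n$ | $O(1)$ | $(1/3-\mu)n$ | yes | broadcast, interaction |
| David et al. [12] | $n$ | $\mathrm{poly}(n)$ | $<n/3$ | yes | broadcast |
| Falk et al. [16] | $O(1)$ | $O(n)$ | $O(\sqrt n)$ | yes | |
| Theorem 3.3 (asynchronous) | $n$ | $O(1)$ | $\Omega(n)$ | yes | |
| **Theorem 4.1** | $O(1)$ | $O(1)$ | $(1/3-\mu)n$ | yes | |

*Table 1: Information-theoretic resharing. Communication is the amortized number of field elements sent by all parties in one handover.*

The construction has two parts. The first keeps a secret alive by refreshing shares locally and checking them locally. Each refresh must pass each check, and this is the defining relation of a quantum low-density parity-check (LDPC) code. Decoding one type of quantum error gives robustness, and decodability of the other type gives privacy. The resulting protocol is classical and tolerates a small constant fraction of corruptions.

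The second part raises the threshold. The usual method emulates each party by a small group, which needs consensus inside the group. In our model, error-free consensus in bounded time is impossible even with one dropout per committee [26]. We let each group emulate many parties, one for every possible sequence of leaders. Consensus then fails for only a small fraction of the emulated parties, and the code absorbs these failures.

These are asymptotic results. The constants are very large, and we make no claim of practical efficiency.

**Related Work.** Proactive security originates with Ostrovsky and Yung [23] and Herzberg et al. [18]. When every party speaks once, David et al. [12] achieve perfect security and Deligios et al. [13] statistical security, both with guaranteed output and both using broadcast. Bienstock et al. [6] achieve linear overhead with abort. Ball et al. [3] reshare only a short key, using lattice assumptions, against static semi-honest clients. Applebaum and Pinkas [2] generate shared secrets with constant communication per party given a bulletin board. Asynchronous proactive sharing has been built from Byzantine agreement [10] and from exponentially large replicated sharings [27].

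Good quantum LDPC codes were constructed by Panteleev and Kalachev [24]; see also [14]. We use the codes and decoder of Leverrier and Zémor [21]. Gu et al. [17] showed that constantly many decoding steps per round keep adversarial errors bounded, and our Lemma 3.1 follows their argument. Links between quantum error correction and classical secrecy appear in Lacerda et al. [20] and, for codes at rest, in Ron-Zewi and Weiss [25]. Protocol 1 can be viewed as a classical counterpart of a quantum memory with adversarial noise, a setting extended to computation in [9].

Emulating parties by groups is due to Bracha [8], and expander-based groups appear in [11]. Inside a group we adapt replicated sharing [22] and the phase-king protocol [5].

## 2 Preliminaries

Fix a finite field $\mathbb F$. We write $|x|$ for Hamming weight. Constants may depend on $\mathbb F$ and $\mu$, but never on $n$ or on the number of committees.

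### 2.1 Problem Statement and Security Model

There are committees $\mathcal C_1,\mathcal C_2,\dots$ of $n$ parties each. An honest dealer runs $\mathsf{Share}(s)$ on $s\in\mathbb F^k$ and sends the results to $\mathcal C_1$. A party of $\mathcal C_T$ reads its messages, draws uniform field elements (its *coins*), sends messages to parties of $\mathcal C_{T+1}$, and leaves. Channels are private and authenticated, and there is no other communication. At some time $T^*$, the messages of $\mathcal C_{T^*}$ go to a receiver, who runs $\mathsf{Recons}$. Malformed messages are treated as missing.

In each committee the adversary may choose:

- $t_a$ *Byzantine* parties, which it observes and controls;
- $t_p$ *passive* parties, which it observes;
- $t_d$ *dropouts*, any of whose outgoing messages it may delete.

Byzantine and passive parties are *corrupt*. A party is *correct* if it is not Byzantine, and *reliable* if it is correct and not a dropout. The adversary is unbounded, adaptive and rushing. It may corrupt a party even after that party has left, and it then learns the party's coins and incoming messages.

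A protocol is *robust* if $\mathsf{Recons}$ always outputs $s$. It is *private* if the distribution of the adversary's view does not depend on $s$. It is *perfectly secure* if it is both, for every $T^*$.

Letting one machine play the $i$-th party of every committee, erasing as it goes, gives proactive secret sharing. As in [18], a corruption during a refresh then counts in both adjacent periods.

### 2.2 (Local) Secret Sharing

Let $G,H\in\mathbb F^{N\times N}$ satisfy $HG=0$. Define
$$\|e\|=\min_{g\in\operatorname{im}G}|e+g|,\qquad \|u\|_*=\min_{h\in\operatorname{im}H^\top}|u+h|.$$
Call a map *$w$-local* if each output coordinate reads at most $w$ input coordinates and each input coordinate is read by at most $w$ outputs.

**Lemma 2.1.** *There are constants $w\ge1$ and $\delta>0$ with the following property. For every large $N_0$ one can construct, in polynomial time, a length $N\in[N_0/2,N_0]$, $w$-local matrices $G,H$ with $HG=0$, and a $w$-local map $\mathsf{Dec}:\mathbb F^N\to\mathbb F^N$ with $\mathsf{Dec}(0)=0$, such that:*

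1. $\dim(\ker H/\operatorname{im}G)\ge N/4$;
2. *if $\|e\|\le\delta N$, then $\|e-\mathsf{Dec}(He)\|\le\|e\|/2$;*
3. *if $\|u\|_*\le\delta N$, then $\|u\|_*\le 2w\,|G^\top u|$.*

Over $\mathbb F_2$ this is essentially contained in [17, 21]. FL needs larger characteristic, so Appendix A gives a proof for every finite field.

Let $k=\lceil N/4\rceil$. Fix a linear map $\mathsf{Enc}:\mathbb F^k\to\ker H$ that is injective modulo $\operatorname{im}G$. A *sharing* of $s$ is an element of $\mathsf{Enc}(s)+\operatorname{im}G$.

## 3 Local Secret Resharing Protocol

One step refreshes a sharing $x$ with coins $r$ and partly corrects it:
$$\mathsf{Step}(x,r)=x+Gr-\mathsf{Dec}(Hx).$$
Let $J(j)$ be the set of coordinates read by $\mathsf{Dec}(\cdot)_j$. Write $i\to j$ if $i=j$, or $G_{ji}\neq0$, or $H_{ci}\ne0$ for some $c\in J(j)$. Then $\mathsf{Step}(x,r)_j$ depends only on the pairs $(x_i,r_i)$ with $i\to j$. All in-degrees and out-degrees are at most $W=1+w+w^2$. Put
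$$\varepsilon=\frac{\delta}{(2w+1)(W+1)}.$$

We first describe the protocol for $N$ virtual parties, called *nodes*.

> **Protocol 1: Local resharing**
>
> **Share.** Draw $\rho,r^0\in\mathbb F^N$ and set $x^0=\mathsf{Enc}(s)+G\rho$. Send $(x_i^0,r_i^0)$ to node $j$ of step 1 whenever $i\to j$.
>
> **Node $j$ in step $\tau\ge1$.** Compute $x_j^\tau=\mathsf{Step}(x^{\tau-1},r^{\tau-1})_j$ from the received pairs, using $0$ for missing values. Draw $r_j^\tau\in\mathbb F$. Send $(x_j^\tau,r_j^\tau)$ to every out-neighbor in step $\tau+1$.

**Security.** Both of our resharing theorems rest on the next two lemmas. In them, $F_1,\dots,F_{\tau^*}\subseteq[N]$ are arbitrary sets of *faulty* nodes, each of size at most $\varepsilon N$, and $F_0=F_{\tau^*+1}=\emptyset$.

**Lemma 3.1 (Correction).** *Suppose $x^0$ is a sharing of $s$, and $x_j^\tau=\mathsf{Step}(x^{\tau-1},r^{\tau-1})_j$ for all $\tau\ge1$ and $j\notin F_\tau$. Then $s$ can be computed in polynomial time from any word within Hamming distance $\varepsilon N$ of any $x^\tau$.*

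**Lemma 3.2 (Hiding).** *There are linear maps $s\mapsto\xi^\tau(s),\eta^\tau(s)\in\mathbb F^N$, for $0\le\tau\le\tau^*$, such that:*

1. *$\xi^0(s)$ is a sharing of $s$, and $\xi^\tau=\xi^{\tau-1}+G\eta^{\tau-1}$;*
2. *$\xi_i^\tau=\eta_i^\tau=0$ if $i\in F_\tau$, or if $i\to j$ for some $j\in F_{\tau+1}$.*

Lemma 3.2 gives an execution for any secret that is zero wherever the adversary looks. Adding it to a real execution changes the secret and leaves the adversary's view unchanged. The nonlinear decoder is unaffected, because $H\xi^\tau=0$.

**Resharing Without a Dropout List.** If every channel carries at most one arc $i\to j$, a lost message spoils at most one node. This gives the following theorem.

**Theorem 3.3.** *There is a constant $\alpha>0$ such that, for all large $n$ and $t=\lfloor\alpha n\rfloor$, there is a resharing protocol for $k=\Omega(n^2)$ secrets in which every channel between committees carries at most two field elements. A party acts once it has heard from any $n-t$ parties of the previous committee (in $\mathcal C_1$, from the dealer). Suppose the adversary has $t$ Byzantine parties per committee and decides which messages are delivered, and when. Then:*

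1. *the protocol is private;*
2. *a receiver that hears from any $n-t$ parties of $\mathcal C_{T^*}$ outputs $s$;*
3. *if all messages of the dealer and the uncorrupted parties are eventually delivered, every uncorrupted party acts.*

The proofs are in Appendix B.

## 4 Resharing with Near-Optimal Threshold

We return to the synchronous model of Section 2.1 and assume $3t_a+t_p+t_d\le(1-\mu)n$. Each step of Protocol 1 is emulated by an *epoch* of $R$ consecutive committees, called its *layers* $1,\dots,R$.

**Parameters.** Let $\gamma=\mu/6$. Choose first $L$, then $R=6L+5$, then $\lambda>0$, so that
$$2(1-\gamma)^L+\frac{3R\lambda^2}{\gamma^2}\le\frac{\varepsilon}{2(W+1)}.\tag{1}$$
Fix an $m$-regular graph on $[n]$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. For a large enough even constant $m\ge8$, such graphs can be constructed for all large $n$ [1]. Put
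$$m_a=\lfloor(t_a/n+\gamma)m\rfloor,\quad m_p=\lfloor(t_p/n+\gamma)m\rfloor,\quad m_d=\lfloor(t_d/n+\gamma)m\rfloor .$$
Then
$$3m_a+m_p+m_d\le(1-\gamma)m<m.\tag{2}$$

**Cells, Stations and Tubes.** Each vertex $v$ defines a *cell* with $m$ *seats*. In every committee, seat $h$ is filled by the party whose index is the $h$-th neighbor of $v$.

A *station* is a cell together with a sequence $(h_1,\dots,h_L)\in[m]^L$ of *kings*. Apply Lemma 2.1 with $N_0=nm^L$, and give each node its own station.

A *group* is a set of $m-m_a-m_p$ seats. A *tube* $\Theta=(\Theta_1,\dots,\Theta_R)$ is a choice of one group in each layer. A station uses all possible tubes, and one of them, $\Theta^\circ$, is distinguished. The value of a node is the sum of one *piece* per tube, and each member of a tube holds a copy of its piece.

When several seats send copies of a value, the receiver uses the *relay rule*. It takes the unique value that arrived more than $m_a$ times, or $\bot$ if there is no unique such value. A received $\bot$ counts as missing. In arithmetic, and as an input to a subprotocol, $\bot$ or a missing value is read as $0$.

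> **Protocol 2: One epoch at the station of node $j$**
>
> **1. Collect (layer 1).** For each tube $\Theta$ and each $i\to j$, a member of $\Theta_1$ obtains by the relay rule the pair sent to $\Theta$ by each tube of $i$. It adds these pairs to get $(x_i^\Theta,r_i^\Theta)$. It sends $x_j^\Theta+(Gr^\Theta)_j$ to $\Theta_2$, and it sends $(Hx^\Theta)_c$ for all $c\in J(j)$ to $\Theta_2^\circ$. In addition, every seat of layer 1 draws a fresh random vector for each tube $\Theta$ and sends it to $\Theta_2$.
>
> **2. Correct (layer 2).** A member of $\Theta_2$ obtains its piece by the relay rule. A member of $\Theta_2^\circ$ also obtains $\sigma_c=\sum_\Theta(Hx^\Theta)_c$ for $c\in J(j)$, and subtracts $\mathsf{Dec}(\sigma)_j$ from its piece.
>
> **3. Agree (layers 2 to $R$).** Each tube runs $m+1$ separate instances of $\mathsf{Agree}$: one on its piece, and one on each of the $m$ random vectors. The sum of the $m$ resulting vectors is the tube's supply of coins.
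>
> **4. Split (layer $R$).** A member of $\Theta_R$ pairs its piece of $x_j$ with the tube's first coin, which is its piece of $r_j$. For each $j\to j'$, it writes this pair as a sum of pairs, one per tube of $j'$, using unused coins for all summands but the last. It sends each summand to the first group of the corresponding tube in the next epoch.

$\mathsf{Share}$ draws $x^0,r^0$ as in Protocol 1. For each $i\to j$, it splits $(x_i^0,r_i^0)$ among the tubes of $j$ as in Step 4, and the first groups use these summands directly. $\mathsf{Recons}$ plays all later parties honestly until it has played one full epoch, adds up the pieces of each node, and applies Lemma 3.1.

$\mathsf{Agree}$ makes the copies of a value consistent. It reveals the value to the cell only if a member of the tube complains.

> **Protocol 3: $\mathsf{Agree}$ for a tube $\Theta$, with inputs held by $\Theta_2$**
>
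> 1. For $2\le\ell<R$, members of $\Theta_\ell$ send what they hold to $\Theta_{\ell+1}$, whose members apply the relay rule.
> 2. A member of $\Theta_3$ that received two different values sends an *alarm* to all seats of layer 4. A seat takes bit 1 if it gets an alarm from a member of $\Theta_3$, and bit 0 otherwise. The seats run $\mathsf{Cons}$ on these bits, ending in layer $3L+4$.
> 3. A member of $\Theta_{3L+4}$ whose resulting bit is 1 sends its value to all seats of the next layer, and passes $0$ along the tube in its place. A member whose bit is 0 sends $0$ to all seats, and passes its value along the tube. The seats apply the relay rule and run $\mathsf{Cons}$ on the results, ending in layer $R$.
> 4. A member of $\Theta_R$ outputs the sum of the value that came along the tube and the result of the second $\mathsf{Cons}$.

> **Protocol 4: $\mathsf{Cons}$, phase $\ell\in[L]$, from layer $u$ to layer $u+3$**
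>
> 1. Each seat of layer $u$ sends its value to all seats. A seat of layer $u+1$ *votes* $v$ if all but at most $m_a$ of the values it received equal $v$. Otherwise it votes "?".
> 2. Each seat of layer $u+1$ sends its vote to all seats. A seat of layer $u+2$ records the list of $m$ votes, with $\bot$ for missing ones.
> 3. Each seat of layer $u+2$ sends its list to all seats. Seat $h_\ell$ of this layer, the king, also sends a *proposal*: a vote other than "?" that occurs more than $m_a$ times in its list, or $0$ if there is none.
> 4. A seat of layer $u+3$ rebuilds the list entry by entry, using the relay rule. If all but at most $m_a$ of the non-$\bot$ entries equal some $v\ne{}$"?", its new value is $v$. Otherwise its new value is the proposal, or $0$ if none arrived.

Any remaining ties are broken by a fixed rule. The following results are proved in Appendix C.

**Theorem 4.1.** *Fix a finite field $\mathbb F$ and $\mu>0$. For all large $n$ and all $t_a,t_p,t_d$ with $3t_a+t_p+t_d\le(1-\mu)n$, the protocol above is a perfectly secure resharing protocol for $k\ge n$ secrets. Every party receives from and sends to $O(1)$ parties, and its whole computation is a circuit of size $O(1)$. The protocol can be constructed, and $\mathsf{Share}$ and $\mathsf{Recons}$ run, in time polynomial in $n$.*

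**Proposition 4.2.** *If $3t_a+t_p+t_d\ge n$, no resharing protocol is perfectly secure, even for $k=1$.*

## 5 Distributed Matrix Mechanism

Let $A=BC$ be a factorization, with the entries of $C$ encoded in $\mathbb F$. For each row $q$ of $C$, the server needs
$$Y_q=\sum_\tau C_{q,\tau}X_\tau+Z_q,$$
where $X_\tau$ is the sum of the gradients of iteration $\tau$ and $Z_q$ is a sum of noise contributions. The server applies $B$ in the clear. A row is *live* from the iteration of its first nonzero entry to that of its last, when it is *released*. We use one epoch per iteration, and we cut vectors into blocks of length $k$.

> **Protocol 5: Iteration $\tau$**
>
> 1. Each contributing client runs $\mathsf{Share}$ on its gradient, and on its noise for each row released in this iteration. Each such sharing, and each live row, goes through Steps 1–3 of its own copy of Protocol 2. A newly live row starts with all pieces zero.
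> 2. Each tube adds to its piece of each live row the appropriate linear combination of its pieces of the new sharings.
> 3. For a released row, the last groups send their pieces to the server. The server applies the relay rule, adds the pieces of each node, and decodes as in Lemma 3.1. The other live rows continue with Step 4 of Protocol 2.

**Theorem 5.1.** *Assume the thresholds of Theorem 4.1. Fix the contributors and which of them are honest, and assume that their $\mathsf{Share}$ messages are delivered.*

1. *If every contributor runs $\mathsf{Share}$ correctly, on inputs of its choice, the server obtains every $Y_q$ exactly.*
2. *Whatever the corrupt contributors send, consider the joint view of the server and the adversary through any iteration. Its distribution depends on the honest inputs only through their total contributions to the rows released so far.*

The proof is in Appendix D. By part 2, a DP guarantee for these total contributions extends to the whole view.

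**Communication Complexity.** Each $d$-dimensional vector, whether a live row or a new input, costs each party $O(1+d/n)$ field elements. The tree factorization has logarithmically many live rows, and a $b$-banded factorization has at most $b$. Only the handover of the state is local and free of agreement. As in [7], contributors write to a whole committee, and that committee must know who contributed.

## 6 Conclusion

Short-lived committees can keep a secret forever with constant work per party, at essentially the best resilience that perfect security allows. Three questions remain: whether the constants can be made practical, what the best threshold is in Theorem 3.3, and whether statistical security allows constant work with nearly half of the parties Byzantine.

# Supplementary Material

## A Code Details: Proof of Lemma 2.1

The code and the decoding method are those of [21], and the analysis uses ideas from [14, 17, 21]. We need two published results.

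**Product expansion** [19, Theorem 1]. Codes $C_1,C_2\subseteq\mathbb F^\Delta$ are *$\kappa$-product-expanding* if every matrix $x\in C_1\otimes\mathbb F^\Delta+\mathbb F^\Delta\otimes C_2$ is a sum of at most $|x|/(\kappa\Delta)$ matrices, each consisting of a single column from $C_1$ or a single row from $C_2$. There is $\kappa>0$ such that two independent uniformly random codes, of any prescribed dimensions at most $4\Delta/5$, are $\kappa$-product-expanding with probability tending to 1 as $\Delta\to\infty$.

**Ramanujan graphs** [28]. For primes $p\equiv1\pmod 4$ and $q\equiv1\pmod{4p}$, the group $\Gamma=\mathrm{PSL}_2(q)$ has an explicit symmetric generating set $S$ of size $p+1$. All nontrivial eigenvalues of its Cayley graph have absolute value at most $2\sqrt p$.

Fix $\Delta=p+1$ so large that $2\sqrt\Delta\le\kappa\Delta/16$, and that there are codes $C_1,C_2$ of dimensions $\lfloor\Delta/4\rfloor$ and $\Delta-\lfloor\Delta/4\rfloor$ for which both $(C_1,C_2)$ and $(C_1^\perp,C_2^\perp)$ are $\kappa$-product-expanding. Let $N=|\Gamma|\Delta^2$. By the prime number theorem for arithmetic progressions, $q$ can be chosen with $N\in[N_0/2,N_0]$.

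### A.1 The Code

There are four vertex classes $V_{ij}=\Gamma\times\{ij\}$, for $i,j\in\{0,1\}$. The coordinates are the *squares* $(g,a,b)\in\Gamma\times S\times S$. Such a square has vertices $(g,00)$, $(ag,10)$, $(gb,01)$ and $(agb,11)$.

The squares at a vertex $v$ form a $\Delta\times\Delta$ array $Q(v)$, indexed by $(a,b)$. The arrays of any one class partition the squares. Row $a$ at $(g,0j)$ is also row $a$ at $(ag,1j)$, and column $b$ at $(g,i0)$ is also column $b$ at $(gb,i1)$, with the same indexing. We call rows and columns *lines*. The lines are the edges of a $2\Delta$-regular graph on the vertices, with adjacency matrix $M$.

The columns of $G$ are bases of $C_1\otimes C_2$ on $Q(v)$, for $v\in V_{00}\cup V_{11}$. The rows of $H$ are bases of $C_1^\perp\otimes C_2^\perp$ on $Q(v)$, for $v\in V_{01}\cup V_{10}$. A word passes the checks at $v$ exactly when its restriction to $Q(v)$ is a sum of columns from $C_1$ and rows from $C_2$.

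A tensor codeword at a vertex of $V_{00}\cup V_{11}$ is a sum of rows from $C_2$, so it passes the checks of the class that shares its rows. It is also a sum of columns from $C_1$, so it passes the checks of the other class. Thus $HG=0$. There are at most $2|\Gamma|\cdot3\Delta^2/16=3N/8$ columns of $G$, and as many rows of $H$. This proves item 1. Pad both matrices with zeros to size $N\times N$.

### A.2 Local Improvements

A *labeling* $y$ puts a word of $C_1$ on each column and a word of $C_2$ on each row. Let $|y|$ count its nonzero lines. Let $Z(y)\in\mathbb F^N$ be the sum of all labels, and let $P(y)$ be the sum of the labels on lines that meet $V_{01}$.

Call $y$ *trivial* if $Z(y)=0$ and $P(y)\in\operatorname{im}G$. Let $\nu(y)$ be the minimum of $|y+y'|$ over trivial $y'$. Then
$$|Z(y)|\le\Delta\,\nu(y),\qquad\|P(y)\|\le\Delta\,\nu(y).\tag{3}$$

If $y$ is supported on the lines at one vertex $v$ and $Z(y)=0$, then $y$ is trivial. Indeed, for $v\in V_{01}\cup V_{10}$ we have $P(y)=0$. Otherwise $P(y)$ is the row part or the column part of $y$. These parts are negatives of each other, so both lie in $C_1\otimes C_2$.

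Call $v$ *improvable* for $z\in\mathbb F^N$ if $|z-Z(y')|<|z|$ for some labeling $y'$ supported on the lines at $v$.

**Claim A.1.** *If $\nu(y)\le\kappa|\Gamma|/16$, then at least $\nu(y)/(4\Delta^2)$ vertices are improvable for $Z(y)$.*

*Proof.* We may assume $|y|=\nu(y)$. Let $f(v)$ be the number of nonzero lines at $v$, and let $x_v$ be the sum of their labels. Replacing these labels by another decomposition of $x_v$ changes $y$ by a trivial labeling. Minimality and product expansion therefore give $|x_v|\ge\kappa\Delta f(v)$.

On $Q(v)$, write $Z(y)=x_v+z_v$. A line that is not at $v$ but contains a square of $Q(v)$ is either a column at the other end of a row at $v$, or a row at the other end of a column at $v$. Each such pair of lines determines one square. Hence $|z_v|\le(Mf)(v)$. If $v$ is not improvable, then $|x_v+z_v|\le|z_v|$, and so
$$\kappa\Delta f(v)\le|x_v|\le2|z_v|\le2(Mf)(v).$$

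Let $f',f''$ be the restrictions of $f$ to two adjacent classes. Each has support of size at most $|y|$. The left and right Cayley graphs are isomorphic, so the eigenvalue bound and Cauchy–Schwarz give
$$\langle f',Mf''\rangle\le\Big(2\sqrt\Delta+\frac{\Delta|y|}{|\Gamma|}\Big)\|f'\|_2\|f''\|_2\le\frac{\kappa\Delta}{8}\|f'\|_2\|f''\|_2 .$$
Every class is adjacent to two others, so $\langle f,Mf\rangle\le\frac{\kappa\Delta}4\|f\|_2^2$. The non-improvable vertices thus contribute at most half of $\|f\|_2^2$. The improvable ones contribute at least $\frac12\sum_vf(v)=|y|$, and each contributes at most $4\Delta^2$. ∎

### A.3 The Decoder

Given a syndrome, each $v\in V_{01}\cup V_{10}$ picks by a fixed rule a word $\hat e_v$ on $Q(v)$ with the given local syndrome. It picks $0$ if that syndrome is $0$. Let $\hat e^{01}$ and $\hat e^{10}$ be the sums over the two classes. Start with $z=\hat e^{10}-\hat e^{01}$ and $\hat y=0$.

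A *sweep* goes through the four classes in turn. Each vertex of the current class that is improvable for $z$ makes a *move*: it picks an improving $y'$ by a fixed rule from $z|_{Q(v)}$, adds $y'$ to $\hat y$, and subtracts $Z(y')$ from $z$. After $K$ sweeps, $\mathsf{Dec}$ outputs $\hat e^{01}+P(\hat y)$. For constant $K$ this map is $w$-local for a constant $w$, and $\mathsf{Dec}(0)=0$.

**Item 2.** Let $\delta=\kappa/(128\Delta^5)$. The statement depends only on $e$ modulo $\operatorname{im}G$, so assume $|e|=\|e\|\le\delta N$.

Every line meets exactly one vertex of $V_{01}\cup V_{10}$. Define a labeling $y$ by decomposing $e|_{Q(v)}-\hat e_v$ into lines for $v\in V_{01}$, and $\hat e_v-e|_{Q(v)}$ for $v\in V_{10}$. Use zero labels where $e|_{Q(v)}=0$. Then
$$P(y)=e-\hat e^{01},\qquad Z(y)=\hat e^{10}-\hat e^{01}.$$
At most $2|e|$ vertices contribute, so $|y|\le4\Delta|e|$ and $|Z(y)|\le2\Delta^2|e|$.

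Throughout decoding, $z=Z(y-\hat y)$. Each move lowers $|z|$ and touches at most $2\Delta$ lines. Hence at all times
$$|y-\hat y|\le8\Delta^3|e|\le\kappa|\Gamma|/16,$$
and Claim A.1 applies to $y-\hat y$.

By (3), at least $|z|/(4\Delta^3)$ vertices are improvable at the start of a sweep. Each of them either moves during the sweep or shares a square with a vertex that moves. One move accounts for at most $4\Delta^2$ vertices in this way. So each sweep multiplies $|z|$ by at most $1-1/(16\Delta^5)$.

An improvable vertex lies on a square where $z$ is nonzero, so there are at most $4|z|$ of them. Claim A.1 then gives $\nu(y-\hat y)\le16\Delta^2|z|$. By (3), at the end,
$$\|e-\mathsf{Dec}(He)\|=\|P(y-\hat y)\|\le16\Delta^3|z|\le32\Delta^5\Big(1-\frac1{16\Delta^5}\Big)^K|e|.$$
This is at most $|e|/2$ for a large constant $K$.

**Item 3.** The pair $(H^\top,G^\top)$ has the same form as $(G,H)$, with the dual local codes and with the roles of $V_{00}\cup V_{11}$ and $V_{01}\cup V_{10}$ exchanged. It therefore has its own decoder $\mathsf{Dec}^*$, which is $w$-local after enlarging $w$. Since $\mathsf{Dec}^*(0)=0$, locality gives $|\mathsf{Dec}^*(\sigma)|\le w|\sigma|$. For $\|u\|_*\le\delta N$,
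$$\|u\|_*\le\|u-\mathsf{Dec}^*(G^\top u)\|_*+w|G^\top u|\le\tfrac12\|u\|_*+w|G^\top u|.\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $e^\tau=x^\tau-\mathsf{Enc}(s)$. Then $\|e^0\|=0$, and
$$e^\tau=e^{\tau-1}-\mathsf{Dec}(He^{\tau-1})+Gr^{\tau-1}+f^\tau$$
with $f^\tau$ supported on $F_\tau$. Since $3\varepsilon\le\delta$, induction gives
$$\|e^\tau\|\le\tfrac12\|e^{\tau-1}\|+\varepsilon N\le2\varepsilon N.\tag{4}$$
The given word $x$ thus has $\|x-\mathsf{Enc}(s)\|\le3\varepsilon N\le\delta N$. Each application of $x\leftarrow x-\mathsf{Dec}(Hx)$ at least halves this integer. After $O(\log N)$ applications, $x$ is a sharing of $s$, and linear algebra recovers $s$. ∎

### B.2 Proof of Lemma 3.2

Let $A_\tau$ consist of $F_\tau$ and the in-neighbors of $F_{\tau+1}$. Then $|A_\tau|\le\beta:=\delta N/(2w+1)$. It suffices to treat each $s$ in a basis and extend linearly. Take unknowns $\rho,\eta^0,\dots,\eta^{\tau^*}\in\mathbb F^N$, and put
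$$\xi^\tau=\mathsf{Enc}(s)+G\Big(\rho+\sum_{\tau'<\tau}\eta^{\tau'}\Big).$$
We must solve the linear equations saying that $\xi^\tau$ and $\eta^\tau$ vanish on $A_\tau$.

Suppose there is no solution. Then there are $a_\tau,b_\tau$ supported on $A_\tau$ such that $\sum_\tau(\langle a_\tau,\xi^\tau\rangle+\langle b_\tau,\eta^\tau\rangle)$ is a nonzero constant as a function of the unknowns. With $u_\tau=\sum_{\tau'\ge\tau}a_{\tau'}$, this expression equals
$$\langle u_0,\mathsf{Enc}(s)\rangle+\langle G^\top u_0,\rho\rangle+\sum_\tau\langle G^\top u_{\tau+1}+b_\tau,\eta^\tau\rangle .$$
Therefore $G^\top u_0=0$, $|G^\top u_\tau|\le\beta$ for all $\tau$, and $\langle u_0,\mathsf{Enc}(s)\rangle\ne0$.

We show $\|u_\tau\|_*\le2w\beta$ by induction backwards in time, starting from $u_{\tau^*+1}=0$. The hypothesis for $\tau+1$ gives $\|u_\tau\|_*\le2w\beta+\beta=\delta N$. Item 3 of Lemma 2.1 then gives
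$$\|u_\tau\|_*\le2w|G^\top u_\tau|\le2w\beta .$$
At $\tau=0$ this shows $\|u_0\|_*=0$. So $u_0\in\operatorname{im}H^\top$, which is orthogonal to $\mathsf{Enc}(s)\in\ker H$. This is a contradiction. ∎

### B.3 Adaptive Adversaries

A *static* adversary fixes three things in advance: the corrupt and dropout parties, the set of messages that do not arrive in time, and, for each Byzantine party, a deterministic function from that party's own view to its outgoing messages. Let $\omega$ be the vector of all coins.

**Lemma B.1.** *Suppose that for every static adversary and all $s,s'$ there is a vector $\hat\omega$ such that, for every $\omega$, the executions on $(s,\omega)$ and $(s',\omega+\hat\omega)$ give each corrupt party the same view. Then the protocol is private.*

*Proof.* Fix the randomness of an adaptive adversary, and fix a view $V$ that it can obtain. The view determines all of its actions, and these define a static adversary. In it, a Byzantine party sends the constants prescribed by $V$, or follows the protocol for messages it sent before being corrupted.

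By induction on the order of the observations, the adaptive execution produces $V$ exactly when this static execution produces the observations recorded in $V$. So $\omega\mapsto\omega+\hat\omega$ is a bijection between the coins that give $V$ under $s$ and those that give $V$ under $s'$. ∎

### B.4 Proof of Theorem 3.3

**Assigning nodes to parties.** On $[N]\times\{0,1\}$, join $(i,b)$ to $(j,1-b)$ whenever $i\to j$. This graph has degree at most $D=2W$. Choose $N\in[n^2/(32D^2),\,n^2/(16D^2)]$ and let $c=\lceil4N/n\rceil\le n$.

We color the graph properly with $n$ colors, so that each color is used at most $c$ times and each pair of colors appears on at most one edge. This is a harmonious coloring [29], and the greedy method finds one. At each vertex, exclude:

- the at most $n/2$ colors already used $c$ times;
- the at most $D^2$ colors used within distance two;
- the at most $cD^2$ colors already joined by an edge to the color of a neighbor.

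At most $3n/4+2D^2<n$ colors are excluded, so a color is always available.

In committee $\mathcal C_\tau$, node $j$ of Protocol 1 is played by the party whose index is the color of $(j,\tau\bmod2)$. Each channel then carries at most one pair. Unused channels carry an empty message. Item 3 is immediate by induction.

**Faults.** Let $F_\tau$ contain the nodes of corrupt parties. Add each node of an uncorrupted party that acts, if one of that node's incoming pairs is missing or comes from a corrupt party. There are at most $tn$ nodes of the first kind, and at most $2t$ of the second kind per party. With $\alpha=\varepsilon/(96D^2)$ we get $|F_\tau|\le3tn\le\varepsilon N$.

For the analysis, set $x_j^\tau=r_j^\tau=0$ at nodes of corrupt parties. At nodes of uncorrupted parties that never act, set $x_j^\tau=\mathsf{Step}(x^{\tau-1},r^{\tau-1})_j$ and let $r_j^\tau$ be the unused coin. The hypothesis of Lemma 3.1 now holds. The receiver has at most $2tn$ wrong or missing coordinates, which proves item 2.

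**Privacy.** A static adversary determines the sets $F_\tau$. Take $\xi^\tau,\eta^\tau$ from Lemma 3.2, evaluated at $s'-s$. Shift $\rho$ so that $x^0$ changes by $\xi^0$ when $s$ is replaced by $s'$, and shift each $r^\tau$ by $\eta^\tau$.

We claim by induction that $x^\tau$ changes by $\xi^\tau$ and that no corrupt view changes. Outside $F_\tau$ this follows from
$$\mathsf{Step}(x+\xi,r+\eta)=\mathsf{Step}(x,r)+\xi+G\eta\qquad\text{for }\xi\in\ker H.$$
A node in $F_\tau$ has only in-neighbors with zero shift, and corrupt senders have unchanged views. So it receives the same messages. Its coin is also unchanged, and its value is unchanged, in agreement with $\xi_j^\tau=0$. Lemma B.1 gives item 1. ∎

## C Proofs for Section 4

### C.1 Sound Stations

A cell is *overloaded* in a committee if it has more than $m_a$ Byzantine, $m_p$ passive or $m_d$ dropout seats. A station is *sound* in an epoch if its cell is overloaded in no layer and each of the two runs of $\mathsf{Cons}$ has a phase with a reliable king. All instances of $\mathsf{Agree}$ at a station use the same layers and kings. So soundness depends only on which parties are corrupt or drop out.

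**Lemma C.1.** *In each epoch, at most $\varepsilon N/(W+1)$ stations are unsound.*

*Proof.* For $U\subseteq[n]$, let $g(v)$ be the fraction of neighbors of $v$ that lie in $U$. The eigenvalue bound gives $\sum_v(g(v)-|U|/n)^2\le\lambda^2n$. Hence $g(v)>|U|/n+\gamma$ for at most $\lambda^2n/\gamma^2$ vertices. So at most a $3R\lambda^2/\gamma^2$ fraction of the cells is overloaded in some layer.

In any other cell, (2) shows that at most a $1-\gamma$ fraction of the seats is unreliable in each layer. In each run of $\mathsf{Cons}$, at most a $(1-\gamma)^L$ fraction of the king sequences therefore has no reliable king. The claim follows from (1) and $nm^L\le2N$. ∎

By (2), every layer of a sound station has at least $2m_a+1$ reliable seats, and every group has at least $m_a+1$ reliable members. Some seat of layer 1 is both uncorrupted and reliable. Some tube is *clean*, meaning that none of its members is corrupt.

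Suppose a set of senders contains at most $m_a$ Byzantine seats and more than $m_a$ reliable seats. The definition of the relay rule gives three facts.

- **(R1)** If all reliable senders send $v$, the result is $v$ or $\bot$.
- **(R2)** If all correct senders send $v$ or $\bot$, the result is $v$ or $\bot$.
- **(R3)** If both hypotheses hold, the result is $v$.

### C.2 The Subprotocols

**Lemma C.2.** *At a sound station, all correct seats finish a run of $\mathsf{Cons}$ with the same value. If all correct seats start with $v$, that value is $v$.*

*Proof.* Suppose all correct seats start a phase with $v$. Then all correct seats vote $v$. By (R2) and (R3), a rebuilt list has $v$ for each reliable voter, and $v$ or $\bot$ for each other correct voter. So every correct seat ends the phase with $v$. Thus agreement, once reached, persists.

Now take a phase with a reliable king. A correct vote $v\ne{}$"?" is the value of all but at most $m_a$ of the reliable senders. Since there are at least $2m_a+1$ of these, all such votes coincide.

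Suppose a correct seat of layer $u+3$ takes $v$ from its rebuilt list. By (R3), that list contains the true votes of all reliable voters, so at least $m_a+1$ of them voted $v$. The king's list contains these votes. In that list, a vote other than $v$ or "?" can come only from a Byzantine voter. Hence the proposal is $v$. Every correct seat therefore ends the phase with the proposal, whichever rule it uses. ∎

**Lemma C.3.** *At a sound station, $\mathsf{Agree}$ has the following properties.*

1. *All correct members of $\Theta_R$ have the same output.*
2. *If all correct members of $\Theta_2$ have input $v$, the output is $v$.*
3. *If in addition $\Theta$ is clean, the only messages that depend on $v$ are those passed along the tube.*

*Proof.* By Lemma C.2, the correct seats agree on the results of both runs of $\mathsf{Cons}$. Let $b$ be the agreed bit.

1. If $b=1$, all correct members pass $0$ along the tube from layer $3L+4$ on, by (R3). The output is then the common result of the second run.

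   If $b=0$, some correct seat of layer 4 started with 0. So no reliable member of $\Theta_3$ raised an alarm. Each of these members received the inputs of all reliable members of $\Theta_2$, and saw only one value. Hence those inputs equal a single $v$, and all reliable members of $\Theta_3$ hold $v$. The other correct members hold $v$ or $\bot$, by (R1). By (R3), all correct members from $\Theta_4$ on hold $v$. The second run starts and ends with $0$, so the output is $v$.

2. By (R3), all correct members hold $v$ up to layer $3L+4$. The two summands of the output are then $(v,0)$ if $b=0$ and $(0,v)$ if $b=1$.

3. No member of a clean tube with equal inputs raises an alarm. So $b=0$, and the members of $\Theta_{3L+4}$ send only $0$ to the cell. ∎

### C.3 Proof of Theorem 4.1

**Cost.** Each party fills $m$ seats, so it serves at most $m^{L+1}$ stations. A station has constantly many tubes, and it communicates with at most $W$ stations of each adjacent epoch. So each party maps $O(1)$ field elements to $O(1)$ field elements. Also $k\ge nm^L/8\ge n$.

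**Faults.** Let $F_\tau$ contain each node whose station is unsound in epoch $\tau$, and each node with an in-neighbor whose station is unsound in epoch $\tau-1$. In epoch 0, regard the dealer as a sound station with one clean tube for every node. By Lemma C.1, $|F_\tau|\le\varepsilon N$.

**Robustness.** At a sound station, Lemma C.3(1) shows that the correct members of each last group have the same piece and the same coins. Let $x_j^\tau$ and $r_j^\tau$ be the sums of the corresponding pieces over all tubes. At unsound stations set both to $0$.

Let $j\notin F_\tau$. By (R3), for each tube $\Theta$ and each $i\to j$, all correct members of $\Theta_1$ obtain the same pair $(x_i^\Theta,r_i^\Theta)$. By Step 4,
$$\sum_\Theta(x_i^\Theta,r_i^\Theta)=(x_i^{\tau-1},r_i^{\tau-1}).$$
By (R3) again, the correct members of each $\Theta_2$ hold a common piece, and $\sigma_c=(Hx^{\tau-1})_c$. These pieces sum to $\mathsf{Step}(x^{\tau-1},r^{\tau-1})_j$, and Lemma C.3(2) preserves them. So the hypothesis of Lemma 3.1 holds.

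In the epoch played wholly by the receiver, all stations are sound. The receiver thus knows $x^\tau$, and it outputs $s$.

**Privacy.** Fix a static adversary, and complete the last epoch with uncorrupted committees. This fixes the sets $F_\tau$. Take $\xi^\tau,\eta^\tau$ from Lemma 3.2, evaluated at $s'-s$. For each $j\notin F_\tau$, choose a clean tube $\Theta(\tau,j)$ and an uncorrupted reliable seat of layer 1. We shift only the dealer's coins and, at each such station, the random vector that the chosen seat sends to the chosen tube.

The shifts are as follows. The first coin of $\Theta(\tau,j)$ increases by $\eta_j^\tau$. For each $j\to j'$ with $j'\notin F_{\tau+1}$, consider the summand meant for $\Theta(\tau+1,j')$. If it is a pair of coins, that pair increases by $(\xi_j^\tau,\eta_j^\tau)$. If it is the last summand, no coin for this arc changes. The dealer's splitting coins are shifted in the same way, and $\rho,r^0$ are shifted as in Appendix B.4.

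We prove by induction that no corrupt view changes, and that the following holds at the end of each epoch $\tau$:

> For $j\to j'$ with $j\notin F_\tau$ and $j'\notin F_{\tau+1}$, the summand from $\Theta(\tau,j)$ to $\Theta(\tau+1,j')$ increases by $(\xi_j^\tau,\eta_j^\tau)$. No other message between the two epochs changes.

For $\tau=0$ this holds by construction, since in-neighbors of $F_1$ have zero shift. Let $\tau\ge1$.

*Case $j\in F_\tau$.* No incoming message and no coin of this station changes. Byzantine parties have unchanged views, so they send the same messages. Nothing at the station changes. This agrees with the claim, because $\xi_j^\tau=\eta_j^\tau=0$.

*Case $j\notin F_\tau$.* Write $\Theta=\Theta(\tau,j)$. In Step 1, only the pairs held by $\Theta$ change. For every $i\to j$ they increase by $(\xi_i^{\tau-1},\eta_i^{\tau-1})$, which is zero when $i\in F_{\tau-1}$. The values $(Hx^\Theta)_c$ do not change, because $H\xi^{\tau-1}=0$. Hence $\sigma$ does not change, and the piece of $\Theta$ increases by
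$$\xi_j^{\tau-1}+(G\eta^{\tau-1})_j=\xi_j^\tau .$$

Only two instances of $\mathsf{Agree}$ have changed inputs: those of $\Theta$ on its piece and on the chosen seat's vector. In both, all members of $\Theta_2$ have the same input. By Lemma C.3(2) and (3), the outputs change by the same amounts as the inputs, and no message outside the tube changes.

So the pair of $\Theta$ in Step 4 increases by $(\xi_j^\tau,\eta_j^\tau)$. For each non-faulty out-neighbor, the shifted coins put this whole change into the summand for its chosen tube. If some out-neighbor is faulty, the change is zero by Lemma 3.2(2). This proves the claim.

Every changed message goes to a member of a clean tube, and every changed coin belongs to the dealer or to an uncorrupted party. Lemma B.1 gives privacy. ∎

### C.4 Proof of Proposition 4.2

This is the standard argument for one-way secure message transmission [15]. Partition $\mathcal C_{T^*}$ into sets $P,A,A',D$ of sizes at most $t_a+t_p$, $t_a$, $t_a$ and $t_d$.

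The adversary can observe all of $P$. By privacy, there are fault-free executions with secrets $s\ne s'$ whose final messages $y,y'$ agree on $P$. Suppose the receiver gets $y$ from $P\cup A$, gets $y'$ from $A'$, and gets nothing from $D$. This can happen with secret $s$ and Byzantine set $A'$. It can also happen with secret $s'$ and Byzantine set $A$. The receiver errs in one of the two cases. ∎

## D Proof of Theorem 5.1

All copies of Protocol 2 use the same stations, so the same sets $F_\tau$ serve for all of them.

**Part 1.** A correctly dealt input enters epoch $\tau$ as an exact sharing, and $\mathsf{Dec}(0)=0$. After Step 3 of Protocol 2, it differs from a sharing only on $F_\tau$. The same holds for any linear combination of such inputs. Adding this combination to a row therefore introduces errors only on $F_\tau$, so (4) still holds with respect to the row's updated content. By (R3), the server obtains the right value for every node with a sound station. It decodes $Y_q$ as in Appendix B.1.

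**Part 2.** Take two choices of honest inputs with the same total contributions to the rows released so far. The proof of Lemma B.1 applies with these in place of $s,s'$, counting the server and the corrupt contributors among the corrupt parties. So fix a static adversary.

For each honest input, and each row at each time, let $\hat s$ be the difference between its honest contents under the two choices. Apply the shifts of Appendix C.3 to that copy, using $\xi^\tau(\hat s)$ and $\eta^\tau(\hat s)$ and the same chosen tubes for all copies. An honest contributor in epoch $\tau$ can start from the shift $(\xi^{\tau-1}(\hat s),\eta^{\tau-1}(\hat s))$, because $\xi^{\tau-1}(\hat s)$ is a sharing of $\hat s$.

The copies started by corrupt contributors are not shifted, and nothing in them changes. At a sound station, Lemma C.3(1) makes their pieces consistent within each tube before they are added to any row. So the pieces of every row remain consistent, as Appendix C.3 requires.

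Since $\xi^\tau$ is linear, after the additions each row is shifted by $\xi^\tau$ of its updated difference. Shift the row's coins in Step 4 according to this updated difference. The induction of Appendix C.3 then continues.

For a released row the difference is $0$. None of its pieces changes, so the server's view does not change either. ∎
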